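# A Last-Draw Proof of the Regret Bound for Mixing MDPs with Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit online learning in Markov decision processes (MDPs) where an oblivious adversary picks losses in $[0,1]$ and uniformly mixing transition kernels, and reveals both after each round. For a finite policy class $\Pi$ and mixing time $\tau$, Abbasi-Yadkori, Bartlett, Kanade, Seldin and Szepesvári bounded the expected regret of their OMDP algorithm by $(4+2\tau^2)\sqrt{T\log|\Pi|}+\log|\Pi|$. We give a short, self-contained proof for the same algorithm, learning rate and assumptions. It yields the smaller bound $(3+\tau)\sqrt{T\log|\Pi|}$.

The proof conditions on the last round in which the algorithm drew a policy. One telescoping product shows that this round is independent of the current policy and that the policy has the exponential weights distribution. The same conditioning controls the state, since the current policy has been running ever since the draw.

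## 1 Introduction

A controller that adopts a new policy inherits the state left by the old one. A router that changes its scheduling rule, for instance, must still serve the queues that the previous rule built up. The loss of the controller therefore differs from the loss that its new policy would have had by running from the start. This discrepancy is what separates online learning in MDPs from prediction with expert advice.

We work with the model of Abbasi-Yadkori et al. [1]:

1. Before play, an adversary fixes transition kernels $m_1,\dots,m_T$ and loss functions $\ell_1,\dots,\ell_T$.
2. In round $t=1,\dots,T$:
   - (a) The learner sees the state $x_t\in\mathcal X$ and plays an action $a_t\in\mathcal A$.
   - (b) It pays $\ell_t(x_t,a_t)$, and the state moves to $x_{t+1}\sim m_t(\cdot|x_t,a_t)$.
   - (c) The pair $(m_t,\ell_t)$ is revealed.

Let $(x_t^\pi,a_t^\pi)$ be the trajectory of a fixed policy $\pi$ under the same kernels and the same initial distribution. The regret of a learner $A$ against $\pi$ is
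$$R_T(A,\pi)=\sum_{t=1}^T\ell_t(x_t,a_t)-\sum_{t=1}^T\ell_t(x_t^\pi,a_t^\pi).$$
The main theorem of [1] states that, for bounded losses and uniformly mixing kernels, the OMDP algorithm has expected regret $O(\sqrt T)$ against every policy in a finite class. The bound does not depend on the sizes of $\mathcal X$ and $\mathcal A$. Our purpose is to simplify its proof.

### 1.1 Related Work

Even-Dar et al. [2] obtain $O(\sqrt T)$ regret for a known, fixed, mixing kernel. Abbasi-Yadkori et al. [1] handle changing kernels by running the Shrinking Dartboard algorithm of Geulen et al. [3] over policies. Their proof splits the regret into two terms. One is bounded by importing the analysis in [3]. The other is bounded by unrolling a recursion for state distributions, using a perturbation lemma from [2] and the distances between the current policy and all earlier ones. The extension of the mixing condition to randomized policies is taken from Neu et al. [4].

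Another route charges a fixed price for each change of policy and invokes an algorithm for experts with switching costs, such as those of Kalai and Vempala [5] or Geulen et al. [3]. Emek et al. [6] do this for deterministic dynamics, and Chandrasekaran and Tewari [7] for communicating MDPs. Zhao et al. [8] and Xu [9] give related reductions for a fixed mixing kernel and for linear control. The principle that a switch costs about one recovery time belongs to this literature. Applied to OMDP, this route still needs a separate analysis of the law of the selected policy.

That law was identified by Geulen et al. [3], by induction on time. The closest calculation to ours that we know is by Li and Ye [10], who treat a delayed variant through the *first* resampling and a backward induction. Decomposing at the *last* renewal is a classical device [11]. We also use the standard potential argument for exponential weights [12] and Dobrushin's contraction argument [13], and we reprove both.

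### 1.2 Our Contributions

We show that one decomposition, by the round of the last draw, does the work of both halves of the earlier analysis. It identifies the law of the policy without induction, and it bounds the effect of the inherited state by a geometric series. The proof needs no distance between policies, no perturbation lemma, no formula for the switching probability and no imported regret bound.

Under the hypotheses of [1, Theorem 1], including randomized policies and continuous spaces, the argument replaces $4+2\tau^2$ by $3+\tau$ and removes the additive $\log|\Pi|$. We also record the consequence for policy classes with a finite cover. The shortest path results of [1] are not treated here.

**Organization:** Section 2 fixes notation. Section 3 states the results and explains the idea. Appendix A contains the complete proofs.

## 2 Notations

The spaces $\mathcal X\subset\mathbb R^n$ and $\mathcal A\subset\mathbb R^d$ are Borel, and all functions and kernels are measurable. Logarithms are natural. A policy $\pi$ assigns an action distribution $\pi(\cdot|x)$ to each state $x$. Under a kernel $m$, it induces the state kernel $P(\pi,m)(\cdot|x)=\int m(\cdot|x,a)\,\pi(da|x)$.

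We write $\|\cdot\|_1$ for the total variation norm, which is the $\ell_1$ norm on a finite space, and $\operatorname{osc}f=\sup f-\inf f$. For probability measures $\mu,\nu$ and bounded $f$, subtracting the midpoint of the range of $f$ gives
$$\Big|\int f\,d\mu-\int f\,d\nu\Big|\le\tfrac12\|\mu-\nu\|_1\operatorname{osc}f. \tag{1}$$
Finally, let $c_t(\pi)=\mathbb E[\ell_t(x_t^\pi,a_t^\pi)]$. This number is not random, and it is determined by the initial distribution and the information revealed by the end of round $t$.

## 3 Online MDP Problems

The assumption and the algorithm below are those of [1].

**Assumption A1 (Uniform Mixing).** For some $\tau>0$, every kernel $m_t$, every deterministic policy $\pi$ and all state distributions $d,d'$ satisfy
$$\|dP(\pi,m_t)-d'P(\pi,m_t)\|_1\le e^{-1/\tau}\|d-d'\|_1.$$

Put $\gamma=e^{-1/\tau}$. Since $e^{1/\tau}\ge1+1/\tau$, we have $\sum_{k\ge0}\gamma^k\le1+\tau$.

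> Set $\eta=\min\{\sqrt{\log|\Pi|/T},\,1/2\}$ and $w_{\pi,0}=1$ for all $\pi\in\Pi$.
>
> Write $W_t=\sum_{\pi}w_{\pi,t}$ and $p_{\pi,t}=w_{\pi,t-1}/W_{t-1}$. **Draw** $\pi_1$ from $p_1$.
>
> For $t=1,\dots,T$:
>
> 1. Play $a_t\sim\pi_t(\cdot|x_t)$, then observe $m_t$ and $\ell_t$.
> 2. Set $w_{\pi,t}=w_{\pi,t-1}(1-\eta)^{c_t(\pi)}$ for all $\pi\in\Pi$.
> 3. With probability $w_{\pi_t,t}/w_{\pi_t,t-1}$, **keep** the policy: $\pi_{t+1}=\pi_t$. Otherwise, **draw** $\pi_{t+1}$ from $p_{t+1}$.

*Figure 1: The OMDP algorithm of [1].*

**Theorem 1.** *Suppose that $\Pi$ is finite, the losses lie in $[0,1]$, and Assumption A1 holds. Then every $\pi\in\Pi$ satisfies*
$$\mathbb E[R_T(\mathrm{OMDP},\pi)]\le(3+\tau)\sqrt{T\log|\Pi|}.$$
*In particular, $\mathbb E[R_T(\mathrm{OMDP},\pi)]\le(4+2\tau^2)\sqrt{T\log|\Pi|}+\log|\Pi|$.*

The second bound is Theorem 1 of [1]. It follows from the first because $\tau\le1+2\tau^2$.

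**Corollary 2.** *Suppose that the losses lie in $[0,1]$ and Assumption A1 holds. Let $\Pi$ be any policy class, and let $\mathcal C$ be a finite set of policies such that each $\pi\in\Pi$ has some $\pi'\in\mathcal C$ with $\sup_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1\le\epsilon$. If OMDP is run on $\mathcal C$, then every $\pi\in\Pi$ satisfies*
$$\mathbb E[R_T(\mathrm{OMDP},\pi)]\le(3+\tau)\sqrt{T\log|\mathcal C|}+(1+\tau/2)T\epsilon.$$

**Remark 3.** Corollary 2 of [1] has $\tau T\epsilon$ as its last term. Our corollary implies that statement for $\tau\ge2$. For small $\tau$, that term needs a correction. Take one state, so that A1 holds for every $\tau$, and two actions with losses $0$ and $1$. Let $\pi$ always play the first action, and let $\pi'$ play the second with probability $\epsilon/2$, where $0<\epsilon\le1$. Then $\{\pi'\}$ covers $\{\pi,\pi'\}$, and the expected regret against $\pi$ is $T\epsilon/2$. This exceeds $\tau T\epsilon$ when $\tau<1/2$. Theorem 1 is unaffected.

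### 3.1 Proof Sketch

Fix a round $t$, and suppose that a draw takes place in round $s\le t$. The chance that it returns $\pi$ and that $\pi$ is kept through round $t$ is
$$\frac{w_{\pi,s-1}}{W_{s-1}}\cdot\frac{w_{\pi,t-1}}{w_{\pi,s-1}}.$$
The old weight cancels. Hence $\pi_t$ has law $p_t$, no matter when the last draw happened.

If the last draw happened $k$ rounds ago, mixing has reduced the effect of the inherited state to at most $\gamma^k$. Each value of $k$ has probability at most $\eta$, except for the initial draw, which inherits nothing. The learner thus pays at most $\eta\sum_k\gamma^k$ more per round than exponential weights does on the losses $c_t$.

## A Proofs of Section 3

Throughout, the losses lie in $[0,1]$ and Assumption A1 holds. We first restate that assumption in terms of losses.

**Lemma 4.** *Fix a round $t$ and a policy $\pi$, possibly randomized. For $s\le t$, let $g_s(x)$ be the expected loss in round $t$ when $\pi$ is followed from state $x$ in round $s$. Then $\operatorname{osc}g_s\le\gamma^{t-s}$.*

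*Proof.* Clearly $\operatorname{osc}g_t\le1$. Let $s<t$, and take states $x\ne x'$ and any actions $a,a'$. Apply A1 to the point masses at $x$ and $x'$, with the deterministic policy that plays $a$ at $x$ and $a'$ elsewhere. This gives $\|m_s(\cdot|x,a)-m_s(\cdot|x',a')\|_1\le2\gamma$. By (1),
$$\int g_{s+1}\,dm_s(\cdot|x,a)-\int g_{s+1}\,dm_s(\cdot|x',a')\le\gamma\operatorname{osc}g_{s+1}.$$
Averaging over $a\sim\pi(\cdot|x)$ and $a'\sim\pi(\cdot|x')$ turns the left side into $g_s(x)-g_s(x')$. Thus $\operatorname{osc}g_s\le\gamma\operatorname{osc}g_{s+1}$. □

### A.1 Proof of Theorem 1

Write $\bar c_t=\sum_{\pi}p_{\pi,t}\,c_t(\pi)$.

**Lemma 5.** *In every round, OMDP satisfies $\mathbb E[\ell_t(x_t,a_t)]\le\bar c_t+(1+\tau)\eta$.*

*Proof.* Let $D_s$ be the event that $\pi_s$ is drawn rather than kept, whether or not the draw repeats the previous policy. The event $D_1$ is certain. For $s\ge2$ we have $\mathbb P(D_s)\le\eta$, since every keep probability is at least $1-\eta$.

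Let $S$ be the last round $s\le t$ in which $D_s$ occurs. The event $E=\{S=s,\ \pi_t=\pi\}$ says that $\pi$ is drawn in round $s$ and then kept $t-s$ times. Therefore
$$\mathbb P(E)=\mathbb P(D_s)\,\frac{w_{\pi,s-1}}{W_{s-1}}\prod_{u=s}^{t-1}\frac{w_{\pi,u}}{w_{\pi,u-1}}=\frac{\mathbb P(D_s)}{W_{s-1}}\,w_{\pi,t-1}=\mathbb P(S=s)\,p_{\pi,t}. \tag{2}$$
The last equality holds because summing the preceding expression over $\pi$ gives $\mathbb P(S=s)=\mathbb P(D_s)W_{t-1}/W_{s-1}$.

The weights are not random, so all keeps and draws can be generated before play, independently of the randomness in states and actions. Conditionally on $E$, the learner therefore just follows $\pi$ in rounds $s,\dots,t$. Its conditional expected loss in round $t$ is $\mathbb E[g_s(x_s)\mid E]$, while $c_t(\pi)=\mathbb E[g_s(x_s^\pi)]$. These two averages of $g_s$ coincide if $s=1$, and differ by at most $\gamma^{t-s}$ otherwise, by Lemma 4. Averaging with the probabilities (2) gives
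$$\mathbb E[\ell_t(x_t,a_t)]\le\bar c_t+\sum_{s=2}^t\mathbb P(S=s)\,\gamma^{t-s}\le\bar c_t+\eta\sum_{k\ge0}\gamma^k\le\bar c_t+(1+\tau)\eta.\qquad\square$$

*Proof of Theorem 1.* If $|\Pi|=1$, the expected regret is zero. If $\log|\Pi|>T/4$, the regret is at most $T<2\sqrt{T\log|\Pi|}$. We may thus assume that $\eta=\sqrt{\log|\Pi|/T}\in(0,1/2]$.

By convexity, $(1-\eta)^c\le1-\eta c$ for $c\in[0,1]$. Hence $W_t\le W_{t-1}(1-\eta\bar c_t)\le W_{t-1}e^{-\eta\bar c_t}$. Setting $L=\sum_t c_t(\pi)\le T$, we obtain
$$(1-\eta)^{L}=w_{\pi,T}\le W_T\le|\Pi|\,e^{-\eta\sum_t\bar c_t}.$$
Take logarithms and use $-\log(1-\eta)\le\eta+\eta^2$, valid for $0\le\eta\le1/2$. This gives $\sum_t\bar c_t\le L+\eta T+(\log|\Pi|)/\eta$. By Lemma 5,
$$\mathbb E[R_T(\mathrm{OMDP},\pi)]\le\frac{\log|\Pi|}{\eta}+(2+\tau)\eta T=(3+\tau)\sqrt{T\log|\Pi|}.\qquad\square$$

### A.2 Proof of Corollary 2

*Proof of Corollary 2.* Choose $\pi'\in\mathcal C$ within $\epsilon$ of $\pi$, and fix $t$. For $0\le s\le t$, let $h_s$ be the expected loss in round $t$ when $\pi'$ is used in the first $s$ rounds and $\pi$ afterwards. Then $h_0=c_t(\pi)$ and $h_t=c_t(\pi')$.

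The processes defining $h_{s-1}$ and $h_s$ differ only in the action distribution of round $s$. Given the state in that round, the expected loss in round $t$ is a function of the action taken. Its oscillation is at most $1$ if $s=t$. If $s<t$, it is an average of $g_{s+1}$, so its oscillation is at most $\gamma^{t-s-1}$ by Lemma 4. Applying (1) to the two action distributions and summing over $s$, we get
$$c_t(\pi')-c_t(\pi)\le\frac\epsilon2\Big(1+\sum_{k\ge0}\gamma^k\Big)\le(1+\tau/2)\epsilon.$$
Sum over $t$, and add the bound of Theorem 1 for the class $\mathcal C$ and the comparator $\pi'$. □
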